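# Exponential Lower Bounds and Compact Verification Conditions for Weighted Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intermediate verification language wHeyVL of Ahrens, Rode, Schröer, and Katoen reduces bounds on *weighted programs* to verification conditions that can be exponentially large. Classical verifiers avoid this blow-up. We study when weighted verifiers can.

For *lower bounds* they cannot, in any nontrivial monoid-module. Checking *local Park induction* is coNEXP-complete for a class of programs with one loop, linear arithmetic, and a fixed invariant. Unconditionally, no sound generator that is as strong as this rule and targets a coNP backend runs in time $2^{o(n)}$. For probabilistic programs, such a backend does not even allow a polynomial-time generator that separates provable success probability $0.99$ from $0$. For *upper bounds*, the answer depends on addition. Coprocedures built from the statements of the upper-bound induction encodings have linear-size conditions if addition is idempotent, and are coNEXP-hard otherwise. Upper bounds by Park induction, with uninterpreted assertions allowed, have polynomial-size conditions exactly when the module has finite *breadth*.

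## 1 Introduction

A deductive verifier turns an annotated program into a formula for an SMT solver. The textbook construction copies the postcondition at every branch and has exponential size. For classical programs, Flanagan and Saxe [13] showed how to avoid this, and Leino and Barnett refined their method [7, 18]. Quantitative verification has since moved from probabilistic programs [22] to *weighted programs* [9], for which Ahrens et al. [3] built the assertion language wHeyLo and the intermediate language wHeyVL. Their quantifier elimination takes linear time, but it runs on a formula obtained by the textbook construction. Is there a compact alternative?

**Local Park Induction.** The loop rule of [3] checks an invariant only in states that agree with the current one on all variables the loop does not assign. The program in Figure 1 chooses a number $d \le 2^n$ and succeeds if $d$ does not divide $x$. The local rule needs no invariant beyond "ok is 1", because $x$ and $d$ keep their values. For each $x$, it proves that success is possible exactly when this is true.

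```
d := 0;
{ d := d+d } ⊕ { d := d+d+1 };        // n copies of this line
d := d+1;  z := x;  ok := 1;  u := 0;
while (u ≤ z) {                       // invariant ?(ok = 1)
    if (u·d = x) { ok := 0 };
    u := u+1
}
```
*Figure 1. The product u·d abbreviates O(n) statements of linear arithmetic.*

The least positive input on which success is impossible is $\mathrm{lcm}(1,\dots,2^n)$, which has exponentially many digits. No small formula of linear arithmetic has such a least counterexample.

**Goals of this Paper.** We ask how far the verification conditions of [3] can be compressed, as a function of the weight domain and the direction of the bound.

**Overview of Our Approach.** To refute a lower bound, one must defeat all paths at once, and the local rule lets each path fail for its own value of $u$. A huge input can therefore act as an exponentially long proof, which the paths query through its residues. For upper bounds, a failed check contributes the weight $\top$. This weight is idempotent, so one failing path is enough. What remains is the number of paths needed to make a *sum* too large.

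**Contributions.** All results concern nontrivial modules that meet the prerequisites of [3].

- We prove that local Park induction for lower bounds is coNEXP-complete on a class of single-loop linear programs, in every module. On this class, the exponential time of the pipeline of [3] is unconditionally optimal for coNP backends, up to the constant in the exponent (Section 3.2).
- We prove a $2^{n^{\Omega(1)}}$ time bound for coNP backends that holds even for very lossy generators for probabilistic programs (Section 3.3).
- We give linear-size conditions for *upper coprocedures* when addition is idempotent, and prove coNEXP-hardness in every other module (Section 4.1).
- We show that Park induction for upper bounds, with uninterpreted assertions, has polynomial-size conditions exactly in modules of finite breadth. For $n$ successive choices, we determine the exact number of copies of the postweighting that are needed (Section 4.2).

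## 2 Weighted Programs and Their Verification Conditions

We recall what we need from [3, 9] and make the notion of a generator precise.

### 2.1 Monoid-Modules and Assertions

A *module* $W$ is a commutative monoid $(W,\oplus,\bot)$ on which a monoid $M$ acts, written $m \otimes a$, by maps that preserve $\oplus$ and $\bot$. Its *natural order* is $a \sqsubseteq b$ iff $a \oplus c = b$ for some $c$. As in [3], we assume the following.

- The order is a bounded lattice with implication $\to$ and coimplication $\leftarrow$. That is, $a \sqcap x \sqsubseteq b$ iff $x \sqsubseteq a \to b$, and $b \sqsubseteq a \sqcup x$ iff $a \leftarrow b \sqsubseteq x$.
- Ascending and descending $\omega$-chains have limits, which $\oplus$ and $\otimes$ preserve. Countable joins therefore exist.

We also assume $\bot \ne \top$ throughout. The instances in [3] are bool, trop, clear, why, and lang, where $a \oplus a = a$, and the numeric modules nats and prob.

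Variables range over $\mathbb N$. Quantifier-free wHeyLo formulae are built from constants and embedded guards $?(b) \in \{\bot,\top\}$. The connectives are $\oplus$, $\sqcap$, $\sqcup$, $\to$, $\leftarrow$, multiples $a\cdot\varphi$, scalar products $m\otimes\varphi$, validation $\triangle$, and covalidation $\triangledown$. Covalidation fixes $\bot$ and sends every other weight to $\top$; validation is dual. Monoid expressions $m$ are built from constants, products, powers, and conditionals $\langle b\rangle\cdot m$, which are neutral where $b$ fails. The weighting $[b]\cdot\varphi$ is $\varphi$ where $b$ holds and $\bot$ elsewhere. A formula is *valid* if it always equals $\top$, and *covalid* if it always equals $\bot$.

### 2.2 Local Park Induction

Programs consist of assignments, sequencing, conditionals, loops, branchings $\{C_1\}\oplus\{C_2\}$, and statements $\mathsf{weigh}\ m$. The transformers wp and wlp substitute at assignments, compose at sequences, select at conditionals, add at branchings, and multiply at weigh statements. At loops they take least and greatest fixed points, respectively.

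Let every loop carry a quantifier-free invariant. The transformers $\mathsf{vp}^\downarrow$ and $\mathsf{vp}^\uparrow$ treat the loop-free constructs like wp. Consider a loop $L = \mathsf{while}\,(b)\,\{B\}$ with invariant $I$. Let $\mathrm{Reach}_L(\sigma)$ be the set of states that differ from $\sigma$ only in variables assigned in $B$. With $F = [b]\cdot\mathsf{vp}[B](I)\oplus[\neg b]\cdot f$, taken in the respective direction,

$$\mathsf{vp}^\downarrow[L](f)(\sigma)=\begin{cases} I(\sigma) & \text{if } I\sqsubseteq F \text{ on } \mathrm{Reach}_L(\sigma),\\ \bot&\text{otherwise,}\end{cases}\qquad \mathsf{vp}^\uparrow[L](f)(\sigma)=\begin{cases} I(\sigma) & \text{if } F\sqsubseteq I \text{ on } \mathrm{Reach}_L(\sigma),\\ \top&\text{otherwise.}\end{cases}$$

These are the semantics of the two Park encodings in [3, Section 5]. The *global* rule uses the set of all states in place of $\mathrm{Reach}_L(\sigma)$.

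**Definition 2.1 (Task).** A *task* $(\rho,C,\psi)$ consists of an annotated program $C$ and quantifier-free formulae $\rho,\psi$. A *lower task* is *accepted* if $\rho\sqsubseteq\mathsf{vp}^\downarrow[C](\psi)$. An *upper task* is *accepted* if $\mathsf{vp}^\uparrow[C](\psi)\sqsubseteq\rho$. Otherwise the task is *rejected*, and a state violating the inequality is a *counterexample*.

Acceptance implies $\rho\sqsubseteq\mathsf{wlp}[C](\psi)$ and $\mathsf{wp}[C](\psi)\sqsubseteq\rho$, respectively [3].

A program or formula is *linear* if every arithmetic product has a numeral factor, there are no powers, and in each $a\cdot\varphi$ either $a$ is a numeral or $\varphi$ is a constant. Size counts symbols, with numerals in binary and with variables and constants as single symbols. Generated formulae may share subformulae, and shared parts count once.

### 2.3 Generators

**Definition 2.2 (Generator).** A *backend* is a language in coNP, whose members we call valid. A *generator* is an algorithm that maps tasks to inputs of a backend. On a class of lower tasks, it is *sound* if a valid output implies $\rho\sqsubseteq\mathsf{wlp}[C](\psi)$, and *strong* if every accepted task yields a valid output.

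The typical backend is validity in quantifier-free linear arithmetic. Some restriction is needed, since a backend that reads wHeyVL directly makes generation trivial. A generator may use any method, including other proof rules.

## 3 Verifying Lower Bounds

We first identify programs on which local Park induction is exact. We then show that these programs can check exponentially long proofs. All proofs are in Appendix A.

### 3.1 Search Programs

**Definition 3.1 (Search Program).** A *search program* has the form

$$P;\ \mathit{ok}:=1;\ u:=0;\ \mathsf{while}\,(u\le z)\,\{B;\ u:=u+1\}$$

with $P$ and $B$ linear and loop-free. The block $B$ has no branching $\oplus$ and no weigh statement. It assigns neither $u$ nor $z$, never reads $\mathit{ok}$, and assigns only $0$ to $\mathit{ok}$. It begins by setting all other variables that it assigns to $0$.

Whether $B$ clears $\mathit{ok}$ depends only on $u$ and on variables that the loop leaves alone. If it does, we call $u$ a *hit*. A path through $P$ *succeeds* if no $u\le z$ is a hit in its final state. We use two kinds of annotation.

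- In a *search task*, $P$ has no weigh statement, $\rho={?(b)}$ for a linear guard $b$, and both $\psi$ and the invariant are $?(\mathit{ok}=1)$. This is a lower task over any module.
- In a *probabilistic search program*, over prob, $P$ branches and weighs only through fair coins $\{\mathsf{weigh}\ \frac12;C_1\}\oplus\{\mathsf{weigh}\ \frac12;C_2\}$. Both $\psi$ and the invariant are $[\mathit{ok}=1]\cdot 1$.

**Lemma 3.2 (Exactness).** *In both cases, $\mathsf{vp}^\downarrow[C](\psi)=\mathsf{wp}[C](\psi)=\mathsf{wlp}[C](\psi)$. For a search task, this value is $\top$ if some path succeeds and $\bot$ otherwise. For a probabilistic search program, it is the probability of success.*

Figure 1 already rules out small conditions that preserve counterexamples.

**Proposition 3.3 (Size).** *Consider Figure 1 with $\rho={?(x\ge1)}$. Let $\theta_n(x,\bar y)$ be a quantifier-free formula of linear arithmetic that is falsifiable for a given $x$ exactly if $x$ is a counterexample. Then $\theta_n$ has size $2^{\Omega(n)}$.*

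### 3.2 Hardness

A generator need not preserve counterexamples. To cover all generators, we let $x$ encode an exponentially large tiling, and let each path test one constraint.

**Theorem 3.4 (Hardness).** *Over every module, acceptance of search tasks is coNEXP-complete. For each $A\in\mathrm{NTIME}(2^n)$, a polynomial-time map sends every word $w$ to a search task of size $O(|w|)$, with $\rho=\top$ and a bounded number of variables, that is rejected iff $w\in A$.*

The nondeterministic time hierarchy turns this into an unconditional bound.

**Corollary 3.5 (Time).** *For every module and backend, there is $\varepsilon>0$ such that no generator that is sound and strong on search tasks of size $n$ runs in time $O(2^{\varepsilon n})$.*

The pipeline of [3] handles search tasks in time $2^{O(n)}$. Each statement multiplies the size of the formula by at most a constant times its own size, and quantifier elimination is linear. All values are $\bot$ or $\top$, so the result is a formula of linear arithmetic. Only the constant in the exponent can be improved.

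### 3.3 Lossy Generators

One might accept a weaker bound in exchange for a smaller formula. This does not help either, because coin flips followed by one loop can run the verifier of a probabilistically checkable proof.

**Theorem 3.6 (Gap).** *For each $A\in\mathrm{NEXP}$, a polynomial-time map sends every word $w$ to a probabilistic search program with the following properties.*

1. *If $w\notin A$, local Park induction proves success probability at least $1-2^{-|w|}$ from every state.*
2. *If $w\in A$, the success probability is $0$ from some state.*

*Consequently, there is $\delta>0$ such that no generator running in time $O(2^{n^\delta})$ on these programs yields a valid output whenever the rule proves the bound $0.99$, and an invalid one whenever the probability is $0$ from some state.*

## 4 Verifying Upper Bounds

The proof rules for upper bounds are order-dual to those for lower bounds. Their cost is not, because $\oplus$ is not dualized. All proofs are in Appendix B.

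### 4.1 Coprocedures

An *upper statement* is built from the loop-free program constructs, angelic choice (the join of two branches), and the statements below, with quantifier-free $\chi$.

| Statement | assert $\chi$ | coassert $\chi$ | coassume $\chi$ | cohavoc $x$ | covalidate |
|---|---|---|---|---|---|
| $\mathsf{vp}(\varphi)$ | $\chi\sqcap\varphi$ | $\chi\sqcup\varphi$ | $\chi\leftarrow\varphi$ | $\bigsqcup_x\varphi$ | $\triangledown\varphi$ |

An *upper coprocedure* has an upper statement $S$ as its body and quantifier-free pre $\rho$ and post $\psi$. It *verifies* if $\mathsf{vp}[S](\psi)\sqsubseteq\rho$. This covers the upper-bound encodings in [3] of specification statements, unrolling, Park induction, and $\kappa$-induction. It does not cover the $\omega$-rule.

**Theorem 4.1 (Idempotence Dichotomy).**

1. *If $\oplus$ is idempotent, then from an upper coprocedure of size $n$ one can compute in polynomial time a quantifier-free formula of size $O(n)$ that is covalid iff the coprocedure verifies. The formula is linear if the coprocedure is.*
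2. *Otherwise, verifying linear upper coprocedures is coNEXP-hard. For every backend there is $\varepsilon>0$ such that no generator running in time $O(2^{\varepsilon n})$ yields a valid output for exactly those that verify.*

Part 1 replaces each choice by a cohavocked flag. Part 2 turns a single weight with $a\oplus a\ne a$ into a conjunction of two branches.

### 4.2 Park Induction

The Park encoding uses upper statements in a restricted way, which allows compact conditions beyond the idempotent case.

Number the loops $1,2,\dots$ in textual order, and let $0$ stand for the start of the program. We call these the *cut points*. Let $I_\ell$ be the invariant of loop $\ell$, and put $I_0=\rho$.

A *run* $\pi$ from $(c,\sigma)$ starts in state $\sigma$ at the program start or at the guard of loop $c$. It follows the control flow, picks one side of each branching, and stops at the next loop guard or at the program end. It has a weight $w_\pi\in M$ and a final state $\tau_\pi$. Its *value* $v_\pi$ is $w_\pi\otimes I_\ell(\tau_\pi)$ if it stops at loop $\ell$, and $w_\pi\otimes\psi(\tau_\pi)$ at the program end. It *enters* loop $\ell$ if it stops there without coming from the end of that loop's body. In that case $\ell>c$.

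**Lemma 4.2 (Chains).** *Over every module, an upper task is rejected iff there is a* chain $(c_0,\sigma_0),\dots,(c_r,\sigma_r)$ *with $c_0=0$ such that:*

1. *for each $j<r$, some run $\pi$ from $(c_j,\sigma_j)$ enters $c_{j+1}$, with $w_\pi\otimes\top\not\sqsubseteq I_{c_j}(\sigma_j)$ and $\sigma_{j+1}\in\mathrm{Reach}_{c_{j+1}}(\tau_\pi)$;*
2. *the sum of the values of all runs from $(c_r,\sigma_r)$ is not below $I_{c_r}(\sigma_r)$.*

*The state $\sigma_0$ of a chain is a counterexample.*

Only the last condition involves more than one run. The following invariant measures how many runs it needs.

**Definition 4.3 (Breadth).** The *breadth* $\mathrm{br}(W)$ is the least $k\ge1$ such that every finite sum in $W$ is the join of its subsums with at most $k$ terms. It is $\infty$ if there is no such $k$.

**Lemma 4.4 (Saturation).** *If $\oplus$ preserves binary meets, as assumption W+ of [3] requires, then $\mathrm{br}(W)$ is the least $k$ with $(k+1)\cdot a=k\cdot a$ for all $a\in W$, and $\infty$ if there is none.*

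We now allow atoms $f(a)$, where $f\colon\mathbb N\to W$ is uninterpreted and $a$ is an arithmetic expression. A quantifier-free formula *captures* a task if, for every interpretation of $f$, it is covalid iff the task is accepted. It may use fresh variables, arbitrary constants, and nonlinear arithmetic. Let $\mathit{Ch}_n$ be $x:=0$ followed by $n$ copies of $\{x:=x+x\}\oplus\{x:=x+x+1\}$.

**Theorem 4.5 (Breadth Dichotomy).**

1. *If $\mathrm{br}(W)=k<\infty$, every upper task of size $n$ is captured by a formula of size $O(k^2n^2+n^3)$ that is computable in polynomial time. The formula is linear if the task is.*
2. *For every module and $n$, there is a constant $\rho$ such that the least number of distinct atoms $f(a)$ in a formula capturing the upper task $(\rho,\mathit{Ch}_n,f(x))$ is exactly $\min(\mathrm{br}(W),2^n)$.*
3. *For every module, capturing the lower task $(\top,\mathit{Ch}_n,f(x))$ needs $2^n$ distinct atoms $f(a)$.*

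Hence upper tasks have capturing formulae of polynomial size iff the breadth is finite.

### 4.3 Numeric Modules

The modules nats and prob have infinite breadth. Even there, the phenomenon of Figure 1 needs both locality and a lower bound.

**Proposition 4.6 (Small Counterexamples).** *Consider linear tasks over bool, nats, or prob, without uninterpreted atoms and with finite constants given as rationals in binary. For upper tasks, and for lower tasks under the global rule, acceptance is in PSPACE. Every rejected task of these kinds has a counterexample with polynomially many digits.*

So an unconditional superpolynomial time bound for these upper tasks, valid for all backends, would separate NP from PSPACE. This is why Theorem 4.5 uses uninterpreted atoms.

## 5 Case Studies

We apply the results to the seven modules of [3] and to one further family.

| Module | Breadth | Lower tasks | Upper tasks | Upper coprocedures |
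|---|---|---|---|---|
| bool, trop, clear, why, lang | $1$ | coNEXP-hard | polynomial size | linear size |
| $\{0,\dots,k\}$, $k\ge2$ | $k$ | coNEXP-hard | polynomial size | coNEXP-hard |
| nats, prob | $\infty$ | coNEXP-hard | exponential size with uninterpreted atoms | coNEXP-hard |

**Clearance and Provenance.** The network analysis in [3] is an upper bound in an idempotent module. Every analysis of that form has a condition linear in its wHeyVL encoding. The provenance analysis in [3] is a lower bound by local Park induction. Corollary 3.5 rules out a general compact method for that form, although why is finite and idempotent.

**Saturating Counters.** Let $\{0,\dots,k\}$ act on itself, with addition and multiplication truncated at $k$. It is totally ordered and has breadth $k$ by Lemma 4.4. Acceptance of linear upper tasks without uninterpreted atoms is in coNP: guess the value of each subformula in Theorem 4.5 and solve the resulting linear constraints. For $k\ge2$, upper coprocedures are coNEXP-hard, so the two dichotomies differ.

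## 6 Related Work

Compact conditions for classical programs are due to Flanagan and Saxe [13], Leino [18], and Barnett and Leino [7]. Theorem 4.1(1) extends them to weights and to the co-statements, using if-conversion [2]. The use of $k$ program copies in Theorem 4.5 is self-composition [8]. Batz et al. [10] eliminate quantifiers from piecewise-linear quantities up to equivalence, whereas our time bounds need only validity to be preserved.

The closest lower bounds are Boolean. Rümmer et al. [20] show that solvability of recursion-free Horn clauses over Presburger arithmetic is coNEXP-complete. Such clauses resemble loop-free code with angelic choice and arbitrary havoc statements, so hardness of unrestricted wHeyVL is to be expected. Lal and Qadeer [17] study related questions for programs with procedure calls. Both lines are preceded by the exponential bounds of Fischer and Rabin [12]. Grädel [14] and Haase [15] prove coNEXP-hardness for Presburger arithmetic with one quantifier alternation. We take from Haase the idea of storing an exponentially long string in residues modulo primes from short intervals.

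What is new in Section 3 is that one loop with a fixed invariant suffices in every module, that the rule is exact on the hard instances, and that the hardness survives a probability gap. The gap rests on MIP = NEXP [6] and the PCP theorem [5]. We are not aware of earlier versions of the two dichotomies.

## 7 Conclusion

For lower bounds by local Park induction and coNP backends, the exponential pipeline of Ahrens et al. is optimal in every nontrivial module, up to the constant in the exponent. For upper bounds, idempotence and finite breadth mark where compact conditions exist for upper coprocedures and for Park induction with uninterpreted assertions, respectively. These are worst-case results, and we have not implemented the compact encodings. Future work includes such an implementation and a corresponding analysis of the $\omega$-rule.

## References

[1] M. Agrawal, N. Kayal, N. Saxena. PRIMES is in P. *Ann. Math.* 160, 2004.

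[2] J. R. Allen, K. Kennedy, C. Porterfield, J. Warren. Conversion of control dependence to data dependence. *POPL*, 1983.

[3] E. Ahrens, S. Rode, P. Schröer, J.-P. Katoen. Towards a deductive verification infrastructure for weighted programming. arXiv:2608.18971, 2026.

[4] S. Arora, B. Barak. *Computational Complexity: A Modern Approach.* Cambridge University Press, 2009.

[5] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[6] L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Comput. Complexity* 1, 1991.

[7] M. Barnett, K. R. M. Leino. Weakest-precondition of unstructured programs. *PASTE*, 2005.

[8] G. Barthe, P. R. D'Argenio, T. Rezk. Secure information flow by self-composition. *CSFW*, 2004.

[9] K. Batz, A. Gallus, B. L. Kaminski, J.-P. Katoen, T. Winkler. Weighted programming. *PACMPL* 6 (OOPSLA1), 2022.

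[10] K. Batz, J.-P. Katoen, N. Orhan. Quantifier elimination and Craig interpolation: the quantitative way. *FoSSaCS*, 2025.

[11] E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem.* Springer, 1997.

[12] M. J. Fischer, M. O. Rabin. Super-exponential complexity of Presburger arithmetic. *SIAM-AMS Proc.* 7, 1974.

[13] C. Flanagan, J. B. Saxe. Avoiding exponential explosion: generating compact verification conditions. *POPL*, 2001.

[14] E. Grädel. Dominoes and the complexity of subclasses of logical theories. *Ann. Pure Appl. Logic* 43, 1989.

[15] C. Haase. Subclasses of Presburger arithmetic and the weak EXP hierarchy. *CSL-LICS*, 2014.

[16] A. E. Ingham. On the difference between consecutive primes. *Quart. J. Math.* 8, 1937.

[17] A. Lal, S. Qadeer. Reachability modulo theories. *RP*, 2013.

[18] K. R. M. Leino. Efficient weakest preconditions. *Inf. Process. Lett.* 93, 2005.

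[19] M. Nair. On Chebyshev-type inequalities for primes. *Amer. Math. Monthly* 89, 1982.

[20] P. Rümmer, H. Hojjat, V. Kuncak. Disjunctive interpolants for Horn-clause verification. *CAV*, 2013. See also arXiv:1302.4187.

[21] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[22] P. Schröer, K. Batz, B. L. Kaminski, J.-P. Katoen, C. Matheja. A deductive verification infrastructure for probabilistic programs. *PACMPL* 7 (OOPSLA2), 2023.

[23] J. I. Seiferas, M. J. Fischer, A. R. Meyer. Separating nondeterministic time complexity classes. *J. ACM* 25, 1978.

## A Proofs of Section 3: Verifying Lower Bounds

### A.1 Tools

We use five published results.

**(F1) Small solutions** [21, Theorem 17.1]. If an integer system $Ax\le b$ in $d$ unknowns has an integer solution, it has one with entries at most $(d+1)\Delta$ in absolute value. Here $\Delta$ is the largest absolute value of a subdeterminant of $(A\ b)$. In particular, a satisfiable quantifier-free linear formula has a solution with polynomially many digits.

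**(F2) Tilings** [11, Theorem 6.1.2]. For each $A\in\mathrm{NTIME}(2^n)$ there are a constant $c\ge1$, a finite set $D\subseteq\mathbb N$, relations $H,V\subseteq D^2$, and a linear-time map from words $w$ of length $n$ to strings $d_0\cdots d_{n-1}\in D^n$ with the following property. We have $w\in A$ iff some map $t\colon(\mathbb Z/2^{cn})^2\to D$ has all horizontal neighbours in $H$, all vertical neighbours in $V$, and $t(i,0)=d_i$ for $i<n$.

**(F3) Primes in short intervals** [16]. The interval $(y,y+y^{2/3}]$ contains $(1+o(1))\,y^{2/3}/\ln y$ primes.

**(F4) Time hierarchy** [23]. Some language lies in $\mathrm{NTIME}(2^n)$ but not in $\mathrm{NTIME}(2^{n/2})$.

**(F5) PCPs for NEXP** [5, 6]; see [4, Chapter 11]. Each $A\in\mathrm{NEXP}$ has a polynomial-time verifier that tosses fair coins, computes a constant number $q$ of distinct positions in a bit string of length $2^{\mathrm{poly}(|w|)}$, reads them, and accepts or rejects. If $w\in A$, some string is always accepted. Otherwise every string is accepted with probability at most $1/2$.

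*Blocks.* For $K=2^m$ and $i<K$, put $y_i=K^3+4K^2i$ and $J_i=(y_i,\,y_i+4K^2]$. These blocks are disjoint, and their elements are at most $5K^3$. We have $K^2\le y_i^{2/3}<4K^2$. So by (F3), for all large $m$, at least a fraction $1/(16m)$ of each block is prime.

*Arithmetic.* The following operations need $O(\ell)$ linear statements of constant size and a bounded number of variables. Doubling $\ell$ times computes $G=2^\ell$. The branching in $\mathit{Ch}_\ell$ chooses a number below $G$. For $a<G$, the step "double $a$; if $a\ge G$, subtract $G$ and report bit 1, else report bit 0" yields the bits of $a$ from the top. Starting from $y=0$ and using these bits in order, we obtain:

- the product $v\cdot a$ for arbitrary $v$, by doubling $y$ and adding $v$ when the bit is 1;
- the remainder $a\bmod v$ for $v\ge1$, by doubling $y$, adding the bit, and subtracting $v$ if $y\ge v$.

We always apply these routines to scratch copies of their arguments.

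### A.2 Exactness and Size

*Proof of Lemma 3.2.* Write the invariant as $I=[\mathit{ok}=1]\cdot a$, with $a=\top$ or $a=1$. Let $\sigma$ be the state at loop entry, so $I(\sigma)=a$. The states in $\mathrm{Reach}_L(\sigma)$ agree with $\sigma$ on all variables that the loop leaves alone, and take all values of $u$ and $\mathit{ok}$.

Consider $I\sqsubseteq F$ at such a state. If $\mathit{ok}\ne1$, then $I=\bot$. If $u>z$, then $F=\psi=I$. If $\mathit{ok}=1$ and $u\le z$, then $F=\bot$ when $u$ is a hit and $F=a$ otherwise. Hence $\mathsf{vp}^\downarrow$ of the loop at $\sigma$ is $a$ if no $u\le z$ is a hit, and $\bot$ otherwise.

The loop is deterministic and terminates. By induction on the number of remaining iterations, every fixed point of its characteristic function equals $\psi$ at the final state. At $\sigma$, this is the value just computed.

On $P$, all three transformers take the weighted sum over paths. A sum of values in $\{\bot,\top\}$ is $\top$ iff one of them is. With fair coins, the sum is an expectation. ∎

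*Proof of Proposition 3.3.* By Lemma 3.2, the counterexamples are the positive multiples of $\mathrm{lcm}(1,\dots,2^n)$. This number is at least $2^{2^n}$ for $n\ge3$ [19]. By (F1), $\neg\theta_n$ has a solution with $|\theta_n|^{O(1)}$ digits. Thus $|\theta_n|^{O(1)}\ge2^n$. ∎

### A.3 Hardness

*Proof of Theorem 3.4.* **Membership.** By Lemma 3.2, a search task is rejected iff some state satisfies $b$ and every path from it has a hit $u\le z$. For each of the at most $2^n$ resolutions of the branchings, describe the execution of $P$ and $B$ with its own fresh variables and its own $u$. The conjunction is a linear formula of exponential size, so rejection is in NEXP by (F1).

**Construction.** Take the tiling problem of (F2) and let $m=2cn$. Number the $K=2^m$ cells row by row. We may assume that $n$ is large, since finitely many words can be mapped to fixed tasks. Then every block contains a prime, and all elements of blocks exceed $\max D$.

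The prefix $P$ chooses a cell $i$ and a direction, and computes the neighbouring cell $i'$ in that direction. It chooses $p\in J_i$ and $q\in J_{i'}$, and sets $z:=x+p+q$. It does not assign $x$.

Call a pair $(\alpha,\beta)$ *good* if it lies in $H$ or $V$, according to the direction, and $\alpha=d_i$ in case $i<n$. The block $B$ declares $u$ a hit if one of the following holds:

- (a) $u$ is a divisor of $p$ with $1<u<p$, or a divisor of $q$ with $1<u<q$;
- (b) $s=x-u\cdot pq$ satisfies $0\le s<pq$, and $(s\bmod p,\ s\bmod q)$ is good.

Since $pq<2^{6m+6}$, the routines of A.1 implement all this in size $O(n)$. To look up $d_i$, set a counter to $i+1$. Then, for each of the $n$ letters in turn, use the letter if the counter is 1, and decrement the counter with truncation at 0. This also has size $O(n)$.

The range condition in (b) holds for exactly one $u$, namely $\lfloor x/pq\rfloor\le z$, and then $s\equiv x\pmod{pq}$. So a path succeeds iff $p$ and $q$ are prime and $(x\bmod p,\ x\bmod q)$ is not good.

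**Correctness.** Suppose a tiling $t$ exists. The blocks are disjoint, so the Chinese remainder theorem gives an $x$ with $x\bmod p=t(i)$ for all $i$ and all primes $p\in J_i$. For this $x$ no path succeeds, and the task is rejected.

Conversely, suppose no path succeeds for some $x$. Pick a prime $p_i\in J_i$ for each $i$, and put $t(i)=x\bmod p_i$. The path that chooses $i$, a direction, $p_i$, and $p_{i'}$ fails, so $(t(i),t(i'))$ is good. Hence $t$ is a tiling.

By padding, $\mathrm{NTIME}(2^n)$ contains a NEXP-complete language. This gives coNEXP-hardness. ∎

*Proof of Corollary 3.5.* Take $A$ from (F4), and let its tasks have size at most $a|w|$. By Lemma 3.2, a sound and strong generator yields a valid output exactly for the accepted search tasks. So $w\in A$ iff the output is invalid, which is an NP property of the output.

If the generator runs in time $O(2^{\varepsilon n})$, then $A\in\mathrm{NTIME}(2^{\varepsilon ak|w|})$, where $k$ depends only on the backend and the machine model. For $\varepsilon=1/(2ak)$ this contradicts (F4). ∎

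*Proof of Theorem 3.6.* Take the verifier of (F5), and pad its string to length $K=2^m$, with $m$ polynomial in $|w|$ and large enough for A.1. Fix a constant $h$ with $qe^{-h}\le1/4$.

**Construction.** The prefix $P$ performs $3|w|$ independent *rounds*. In a round, it tosses the verifier's coins and computes the positions $i_1,\dots,i_q$. For each $j$, it draws $16mh$ uniform elements of $J_{i_j}$ and lets $p_j$ be the first prime among them. If there is none, it sets $p_j=1$ and marks the round as *void*. Finally, $P$ computes the product $Q$ of all $p_j$ from all rounds and sets $z:=x$. It does not assign $x$.

A round *passes* if it is void, or if the verifier accepts when query $j$ is answered by whether $x\bmod p_j=1$. The block $B$ declares $u$ a hit if $s=x-u\cdot Q$ satisfies $0\le s<Q$ and all rounds pass. Here $B$ computes $x\bmod p_j$ as $s\bmod p_j$. So a path succeeds iff some round does not pass.

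The product $u\cdot Q$ is handled by A.1. Apart from it and the comparison with $x$, everything is a polynomial-time computation on polynomially many bits, including the primality tests [1]. A circuit for it is a loop-free linear program whose variables hold bits, and A.1 converts between bits and numbers.

**Case $w\in A$.** Choose $x$ such that $x\bmod p$ is bit $i$ of the accepted string for all primes $p\in J_i$. Then every round passes, and the success probability is $0$.

**Case $w\notin A$.** Fix any $x$. A round is void with probability at most $q(1-1/(16m))^{16mh}\le1/4$. Given the verifier's coins and that the round is not void, the $p_j$ are independent uniform primes of distinct blocks.

Now form a random string by picking an independent uniform prime $p$ in every block and recording whether $x\bmod p=1$. This string is independent of the verifier's coins, so it is accepted with probability at most $1/2$. For fixed coins, its queried bits have the same distribution as the answers in a non-void round. Thus a round passes with probability at most $1/4+1/2$. All rounds pass with probability at most $(3/4)^{3|w|}\le2^{-|w|}$. By Lemma 3.2, local Park induction proves the claimed bound.

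**Time bound.** Apply this to $A$ from (F4), with programs of size at most $|w|^a$ for large $|w|$. Put $\delta=1/(2a)$. For $|w|\ge7$ we have $1-2^{-|w|}\ge0.99$. A generator as described would therefore give $A\in\mathrm{NTIME}(2^{O(\sqrt n)})$, contradicting (F4). ∎

## B Proofs of Section 4: Verifying Upper Bounds

**Lemma B.1 (Idempotents).** *If $e\oplus e=e$, then $e\oplus a=e\sqcup a$ for all $a$. Every weight $m\otimes\top$ is idempotent.*

*Proof.* Let $t=e\sqcup a$. The sum $e\oplus a$ is an upper bound of $e$ and $a$, so $t\sqsubseteq e\oplus a$. Write $t=e\oplus c$. Then $e\oplus a\sqsubseteq e\oplus t=e\oplus e\oplus c=t$. For the second claim, $\top\oplus\top=\top$, and scalars distribute over $\oplus$. ∎

### B.1 Coprocedures

*Proof of Theorem 4.1(1).* By Lemma B.1, $\oplus=\sqcup$, so branching is angelic choice. The following maps preserve nonempty countable joins:

- $\chi\sqcap(\cdot)$ and $\chi\leftarrow(\cdot)$, because they are left adjoints;
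- $\chi\sqcup(\cdot)$ and $\triangledown$, directly from their definitions;
- $m\otimes(\cdot)$, because it preserves binary joins and suprema of chains.

For a flag variable $g$, we translate $S$ into a straight-line list of steps $S^g$. Each use of $y,g_1,g_2$ below introduces fresh variables.

- $x:=a$ becomes: cohavoc $y$; assert $?((g=1\wedge y=a)\vee(g=0\wedge y=x))$; $x:=y$.
- cohavoc $x$ becomes: cohavoc $y$; assert $?(g=1\vee y=x)$; $x:=y$.
- Every other atomic $S$ becomes the step $\varphi\mapsto(?(g=1)\sqcap\mathsf{vp}[S](\varphi))\sqcup(?(g=0)\sqcap\varphi)$, where the two occurrences of $\varphi$ are shared.
- $S_1;S_2$ becomes $S_1^g;S_2^g$.
- A choice becomes: cohavoc $g_1$; cohavoc $g_2$; assert $?(g_1+g_2=g)$; $S_1^{g_1}$; $S_2^{g_2}$.
- A conditional with guard $b$ is translated like a choice, with the further conjuncts $g_1=1\Rightarrow b$ and $g_2=1\Rightarrow\neg b$.

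Let $\varphi$ be independent of the variables introduced in $S^g$. We claim that $S^g$ maps $\varphi$ to $\mathsf{vp}[S](\varphi)$ where $g=1$, and to $\varphi$ where $g=0$. This is immediate for atomic statements. It carries over to sequences because $S_1$ does not change $g$. For a choice with $g=1$, the assertion leaves the flag values $(1,0)$ and $(0,1)$. The branches do not change these flags, so by induction we obtain $\mathsf{vp}[S_1](\varphi)\sqcup\mathsf{vp}[S_2](\varphi)$. With $g=0$, both flags are $0$ and we obtain $\varphi$. For a conditional, only the flag values that agree with $b$ remain.

Now fix the outermost flag to 1 and push $\psi$ backwards through the list. We maintain the form $\bigsqcup_{\bar y}\theta$ with $\theta$ quantifier-free. A cohavoc extends the prefix. An assignment $x:=y$ renames a variable and keeps the size. Every other step preserves nonempty countable joins and does not mention $\bar y$, so it commutes with the prefix. It adds a number of symbols proportional to its own size.

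Thus $\mathsf{vp}[S](\psi)=\bigsqcup_{\bar y}\theta$ with $|\theta|=O(n)$. The coprocedure verifies iff $\rho\leftarrow\theta$ is covalid. No nonlinear term was introduced. ∎

*Proof of Theorem 4.1(2).* Choose $a$ with $a\oplus a\ne a$. Since $a\sqsubseteq a\oplus a$, this means $a\oplus a\not\sqsubseteq a$. Define $S_1\wedge S_2$ as

$$\mathsf{covalidate};\ \mathsf{coassume}\ a;\ \{\mathsf{assert}\ a;\,S_1\}\oplus\{\mathsf{assert}\ a;\,S_2\}.$$

If the two branches have values $v_1,v_2\in\{\bot,\top\}$, this statement has value $\triangledown\big(a\leftarrow((a\sqcap v_1)\oplus(a\sqcap v_2))\big)$. This is $\top$ if $v_1=v_2=\top$, and $\bot$ otherwise.

Take a search task from Theorem 3.4. Let $P^\wedge$ be $P$ with every branching replaced by $\wedge$. Consider the coprocedure with pre $\bot$, post $?(u\le z\wedge\mathit{ok}=0)$, and body

$$P^\wedge;\ \mathit{ok}:=1;\ \mathsf{cohavoc}\ u;\ B.$$

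Its verification preweighting is $\top$ if every path has a hit $u\le z$, and $\bot$ otherwise. So it verifies iff the search task is accepted. Its size is linear in that of the task, and the proof of Corollary 3.5 applies. ∎

### B.2 Park Induction

*Proof of Lemma 4.2.* In the evaluation of $\mathsf{vp}^\uparrow[C](\psi)$, each loop $c$ receives exactly one argument $f$. Let $F_c$ be the corresponding weighting $F$ of Section 2.2, and let $F_0=\mathsf{vp}^\uparrow[C](\psi)$. Call $(c,\sigma)$ *bad* if $F_c(\sigma)\not\sqsubseteq I_c(\sigma)$. The counterexamples are the states $\sigma$ with $(0,\sigma)$ bad.

Call a run $\pi$ *failing* if it enters a loop $\ell$ and $(\ell,\tau)$ is bad for some $\tau\in\mathrm{Reach}_\ell(\tau_\pi)$. Unfold the loop-free constructs and use distributivity. Then $F_c(\sigma)$ is a sum over the runs from $(c,\sigma)$, in which a failing run contributes $w_\pi\otimes\top$ and every other run contributes $v_\pi$.

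Since $v_\pi\sqsubseteq w_\pi\otimes\top$, Lemma B.1 gives $w_\pi\otimes\top=v_\pi\oplus(w_\pi\otimes\top)$. Applying Lemma B.1 once more for each failing run yields

$$F_c(\sigma)=\Big(\bigoplus_\pi v_\pi\Big)\ \sqcup\bigsqcup_{\pi\text{ failing}}(w_\pi\otimes\top).$$

A join is below $I_c(\sigma)$ iff each of its terms is. So $(c,\sigma)$ is bad iff condition 2 holds there, or condition 1 links it to a bad pair. Links increase the cut point, so induction completes the proof. ∎

*Proof of Lemma 4.4.* If $\mathrm{br}(W)\le k$, then $(k+1)\cdot a=\bigsqcup_{j\le k}j\cdot a=k\cdot a$.

Conversely, assume this identity for all $a$, and let $s=a_1\oplus\dots\oplus a_r$ with $r>k$. Let $s_i$ be the sum without $a_i$. Put $t=\bigsqcup_i s_i$, and let $d$ be the meet of all $a_i$. For each $i$ we have $s=s_i\oplus a_i\sqsubseteq t\oplus a_i$. Meet preservation gives $s\sqsubseteq t\oplus d$.

Since $k\cdot d\sqsubseteq s_1\sqsubseteq t$, we can write $t=k\cdot d\oplus c$. Then $t\oplus d=(k+1)\cdot d\oplus c=t$. Hence $s=t$, and induction on $r$ gives $\mathrm{br}(W)\le k$. ∎

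*Proof of Theorem 4.5(1).* **Encoding runs.** A run from $c$ executes each statement at most once, in textual order. Give each statement and each possible stop a 0/1 flag that says whether the run reaches it. Constrain the flags by the control flow and the guards, so that exactly one side of each reached branching is taken. Give each assignment $x:=a$ a fresh copy of $x$, which equals $a$ if the flag is 1 and the previous copy otherwise.

This gives a guard $\mathit{run}_c(\bar x,\bar y)$ of size $O(n)$ whose solutions $\bar y$ correspond bijectively to the runs from $(c,\bar x)$. The last copies hold the final state. The weight of the run is the product, in textual order, of the expressions $\langle\mathit{flag}=1\rangle\cdot m$ over all weigh statements. Its value is this weight times the annotation selected by the stop flags. Both have size $O(n)$.

**Encoding chains.** The formula $\triangledown(\gamma\leftarrow\alpha)$ is $\top$ if $\alpha\not\sqsubseteq\gamma$, and $\bot$ otherwise. So conjunctions and disjunctions of guards and of conditions $\alpha\not\sqsubseteq\gamma$ are expressible as formulae with values in $\{\bot,\top\}$. For each cut point $c$, take a copy $\bar x_c$ of the variables and a flag $h_c$. We define two kinds of formulae, each with its own auxiliary variables.

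- $\mathit{sum}_c$ uses $k$ tuples $\bar y_1,\dots,\bar y_k$, each with an on/off bit. It says that the tuples switched on are pairwise different solutions of $\mathit{run}_c(\bar x_c,\cdot)$, and that the sum of their values is not below $I_c(\bar x_c)$. Its size is $O(k^2n)$.
- $\mathit{link}_{c,\ell}$, for $\ell>c$, says that $h_\ell=1$ and that one encoded run links $(c,\bar x_c)$ to $(\ell,\bar x_\ell)$ as in Lemma 4.2(1). Its size is $O(n)$.

By the definition of breadth, $\mathit{sum}_c$ is satisfiable for a given $\bar x_c$ iff Lemma 4.2(2) holds there. Let

$$\theta\ =\ (h_0=1)\ \wedge\ \bigwedge_c\Big(h_c\ne1\ \vee\ \mathit{sum}_c\ \vee\ \bigvee_{\ell>c}\mathit{link}_{c,\ell}\Big).$$

A chain satisfies $\theta$ if we set $h_c=1$ exactly at its cut points. Conversely, following links from $0$ in a solution of $\theta$ yields a chain. So $\theta$ is covalid iff the task is accepted, for every interpretation of $f$. Its size is $O(k^2n^2+n^3)$. ∎

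*Proof of Theorem 4.5(2) and (3).* We have $\mathsf{wp}[\mathit{Ch}_n](f(x))=\bigoplus_{j<2^n}f(j)$. Put $N=\min(\mathrm{br}(W),2^n)$.

**Sufficiency in (2).** If $N=\mathrm{br}(W)$, the formula from part 1 has $N$ atoms $f(a)$, one per tuple. Otherwise, use $\rho\leftarrow\bigoplus_{j<2^n}f(j)$.

**Necessity in (2).** We first find $\rho$ and $a_0,\dots,a_{N-1}$ such that the sum of all $a_j$ is not below $\rho$, but every proper subsum is. For $N=1$, take $a_0=\top$ and $\rho=\bot$. For $N\ge2$, the breadth exceeds $N-1$. So some sum is not below the join $\rho$ of its subsums with at most $N-1$ terms. An inclusion-minimal subsum that is not below $\rho$ has at least $N$ terms. Merging surplus terms leaves exactly $N$.

Interpret $f(j)$ as $a_j$ for $j<N$, and as $\bot$ elsewhere. The task is rejected, so a capturing formula differs from $\bot$ in some state. If it has fewer than $N$ distinct atoms $f(a)$, some $j<N$ is not the value of any of their arguments in that state. Change $f(j)$ to $\bot$. The formula keeps its value in that state, but the task is now accepted. This is a contradiction.

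**Part (3).** Start with $f\equiv\bot$, for which the task is rejected. With fewer than $2^n$ atoms, some $j<2^n$ is not queried in a state where the formula differs from $\bot$. Setting $f(j)=\top$ makes the task accepted, which gives the same contradiction. ∎

### B.3 Numeric Modules

*Proof of Proposition 4.6.* Evaluate all runs from a cut point on a concrete state, together with their annotations and the comparisons of Lemma 4.2. Record the outcome of every test made along the way. These tests arise from guards, truncated subtractions, conditional weights, lattice operations, (co)implications, (co)validations, and products with $\infty$.

Once the earlier outcomes are fixed, each variable is an affine function of the initial state and each weight is a constant. Each formula is $\infty$ or an affine function. So every test is trivial or a linear inequality. The coefficients have polynomially many bits, for three reasons: a run executes each statement at most once; the product of all denominators occurring in the task is a common denominator; and at most $2^n$ run values are added.

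**Upper tasks.** Take a chain. Collect the recorded outcomes at all its states, the equations linking consecutive states, and nonnegativity constraints. After clearing denominators, this is an integer system in polynomially many unknowns, with coefficients of polynomially many bits. Every solution is again a chain.

The system may have exponentially many rows, but its subdeterminants have polynomially many bits. By (F1), some chain has polynomially many digits. A nondeterministic machine guesses it and checks it in polynomial space by enumerating runs. By Savitch's theorem, acceptance is in PSPACE.

**Lower tasks under the global rule.** Each loop now passes or fails independently of the state, and contributes $I_\ell$ or $\bot$ when it is entered. Process the cut points in decreasing order. At cut point $c$, the status of every loop that a run can enter is already known. A violation at $c$ is then a single state in which $I_c$ is not below a sum over runs. The same argument gives such a state with polynomially many digits and finds it in polynomial space. The case $c=0$ decides the task and gives the counterexample. ∎
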